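# A short consistency proof for distributed order estimation of ARX models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the algorithms of Gan and Liu, by which a sensor network estimates the orders and parameters of an autoregressive model with exogenous inputs (ARX). We give a short proof of their strong consistency under cooperative excitation. The proof follows one scalar quantity, the largest penalized decrease of the squared error that can be gained by fitting the noise. This quantity does not depend on the estimates, and it increases with the model order. When upper bounds on the orders are given, a bound on it yields the limit of the normalized information criterion at every candidate order. When no bounds are given, monotonicity reduces the problem to orders that are powers of two, and one supermartingale argument covers them all. Double array martingale theory is not needed, and the growth condition on the noise can be dropped.

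**Key words.** order estimation, ARX model, distributed least squares, cooperative excitation, strong consistency

## 1. Introduction

Fitting an ARX model requires a choice of the numbers of past outputs and inputs to be used. These orders are usually chosen by minimizing a measure of fit plus a penalty on the dimension. Under feedback the regressors are in general neither independent nor stationary, so the consistency of such a rule is studied by martingale methods.

For one sensor, the basic estimate for least squares (LS) with stochastic regressors is due to Lai and Wei [9]. Consistent information criteria were obtained by Guo, Chen and Zhang [7] for feedback systems and by Pötscher [12] for nonstationary regressions. Huang and Guo [8] dispensed with prior bounds on the orders by using limit theorems for double array martingales.

For networks, Xie, Zhang and Guo [15] extended the Lai–Wei estimate to a diffusion LS algorithm. Gan and Liu [5] combined that algorithm with a local information criterion (LIC). They proved that the estimated orders and parameters converge, both with known order bounds [5, Theorems 3.4 and 3.5] and without them [5, Theorem 4.4]. Theirs is the only proof of these results that we know. It uses two Lyapunov analyses based on block matrix inequalities, one for the estimation error and one for the accumulated noise. In the second case both are repeated with double array martingale estimates. Such estimates also underlie recent work on regressions of growing dimension [6].

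We prove these three theorems by a shorter route, which has the following features.

- One quantity $V_t$, defined as a maximum, replaces both Lyapunov functions. Its recursion follows from the Cauchy–Schwarz inequality and averaging, without block matrices.
- With known bounds, the normalized LIC tends to $p+q$ if the model of order $(p,q)$ contains the true system, and to $+\infty$ otherwise. No bound on the estimates in a model of too small an order is needed.
- With unknown bounds, the monotonicity of $V_t$ in the order replaces the double array theory. The noise needs only bounded conditional variances, and smaller penalties are allowed than in [5].

Two conventions of [5] have to be made precise: a summation limit (Remark 3.2) and the dependence of the initial values on the order (Remarks 4.2 and 4.3). In each case an example shows that the issue cannot be ignored.

Several ingredients are borrowed. Lemmas 3.2 and 3.3 are in substance the estimates of [9, 15], which we reprove, and the use of the concavity of $\log\det$ comes from [15]. The description of diffusion LS as a minimizer appears in [6]. Tracking the minimum of a regularized cost is a standard device in online regression [1, 14], and its link with self-normalized martingales is used in [2]. Lemma 3.1(a) is a form of the offset argument of [10]. What we add is the reduction of the whole problem to one quantity that is monotone in the order, and the use of that monotonicity in Lemma 4.1.

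Section 2 sets up the model and the LS algorithm. Sections 3 and 4 treat known and unknown order bounds, and Section 5 concludes.

## 2. Problem formulation

### 2.1. Preliminaries

We write $\|x\|$ for the Euclidean norm and $\|x\|_R^2=x^\top Rx$. Constants in $O(\cdot)$ may depend on the sample path. The function $\log\det$ is concave on positive definite matrices. If $R>0$ and $h=\varphi^\top R^{-1}\varphi$, then

$$
\det(R+\varphi\varphi^\top)=(1+h)\det R,\qquad (R+\varphi\varphi^\top)^{-1}=R^{-1}-\frac{R^{-1}\varphi\varphi^\top R^{-1}}{1+h}. \tag{2.1}
$$

From probability we quote only two textbook results: the martingale strong law and the convergence theorem for almost supermartingales.

**Lemma 2.1** (Chow [4]; see also [3, Theorem 2.8]). *Let $\{\xi_k,\mathscr F_k\}$ be a martingale difference sequence with $\sup_k\mathbb E[|\xi_{k+1}|^\alpha\mid\mathscr F_k]<\infty$ a.s. for some $\alpha\in(1,2]$. If $f_k$ is $\mathscr F_k$-measurable, then*

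$$
\sum_{k<t}f_k\xi_{k+1}=O(1)+o\Big(\sum_{k<t}|f_k|^\alpha\Big)\quad\text{a.s.}
$$

**Lemma 2.2** (Robbins and Siegmund [13]). *Let $Z_t,\zeta_t\ge0$ be $\mathscr F_t$-measurable random variables with $\mathbb E[Z_{t+1}\mid\mathscr F_t]\le Z_t+\zeta_t$ and $\sum_t\zeta_t<\infty$ a.s. Then $Z_t$ has a finite limit a.s.*

The sensors $1,\dots,n$ are the vertices of an undirected graph $\mathcal G$, in which each sensor counts as its own neighbor. The weight matrix $\mathcal A=(a_{ij})$ is symmetric and stochastic, with $a_{ij}>0$ exactly when $i$ and $j$ are neighbors. The entries of $\mathcal A^l$ are denoted by $a_{ij}^{(l)}$. The diameter of $\mathcal G$ is $D$, with $D=1$ if $n=1$.

### 2.2. Observation model

The signals at sensor $i$ vanish for $t\le0$ and satisfy

$$
y_{t+1,i}=\sum_{s=1}^{p_0}b_sy_{t+1-s,i}+\sum_{s=1}^{q_0}c_su_{t+1-s,i}+w_{t+1,i},\qquad t\ge0,
$$

where $b_{p_0}\ne0$ and $c_{q_0}\ne0$. Let $\mathscr F_t$ be generated by all inputs and outputs up to time $t$, and put

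$$
\theta=[b_1,\dots,b_{p_0},c_1,\dots,c_{q_0}]^\top,\qquad
\varphi_{t,i}(p,q)=[y_{t,i},\dots,y_{t+1-p,i},u_{t,i},\dots,u_{t+1-q,i}]^\top .
$$

Let $\Theta(p,q)=\mathbb R^p\times\mathbb R^q$ be the space of coefficient vectors of order $(p,q)$. By padding both blocks with zeros, we regard $\Theta(p,q)$ as a subspace of $\Theta(p',q')$ when $p\le p'$ and $q\le q'$. Padding changes neither $\|x\|$ nor $x^\top\varphi_{t,i}$, so we omit the order in these expressions. We call $(p,q)$ *sufficient* if $p\ge p_0$ and $q\ge q_0$, that is, if $\theta\in\Theta(p,q)$.

**Algorithm 2.1** (distributed LS [15]). Fix $(p,q)$, and choose $\theta_{0,i}\in\Theta(p,q)$ and $P_{0,i}>0$. For $t\ge0$, compute $\theta_{t+1,i}=\theta_{t+1,i}(p,q)$ in two steps.

1. *Adaptation.* With $d_{t,i}=(1+\varphi_{t,i}^\top P_{t,i}\varphi_{t,i})^{-1}$, set
$$
\bar\theta_{t+1,i}=\theta_{t,i}+d_{t,i}P_{t,i}\varphi_{t,i}(y_{t+1,i}-\varphi_{t,i}^\top\theta_{t,i}),\qquad
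\bar P_{t+1,i}=P_{t,i}-d_{t,i}P_{t,i}\varphi_{t,i}\varphi_{t,i}^\top P_{t,i}.
$$
2. *Diffusion.* Set
$$
P_{t+1,i}^{-1}=\sum_ja_{ij}\bar P_{t+1,j}^{-1},\qquad
\theta_{t+1,i}=P_{t+1,i}\sum_ja_{ij}\bar P_{t+1,j}^{-1}\bar\theta_{t+1,j}.
$$

For $v\in\Theta(p,q)$, define the local squared error and the cost due to the initial values by

$$
\sigma_{t,i}(v)=\sum_{j=1}^n\sum_{k=0}^{t-1}a_{ij}^{(t-k)}(y_{k+1,j}-v^\top\varphi_{k,j})^2,\qquad
\pi_{t,i}(v)=\sum_{j=1}^na_{ij}^{(t)}\|v-\theta_{0,j}\|^2_{P_{0,j}^{-1}} .
$$

We use the algorithm only through the following property.

**Lemma 2.3.** *The estimate $\theta_{t,i}(p,q)$ minimizes $J_{t,i}=\sigma_{t,i}+\pi_{t,i}$ over $\Theta(p,q)$.*

*Proof.* By (2.1), $\bar P_{t+1,j}^{-1}=P_{t,j}^{-1}+\varphi_{t,j}\varphi_{t,j}^\top$. Also $d_{t,j}P_{t,j}\varphi_{t,j}=\bar P_{t+1,j}\varphi_{t,j}$. The algorithm therefore reads

$$
P_{t+1,i}^{-1}=\sum_ja_{ij}(P_{t,j}^{-1}+\varphi_{t,j}\varphi_{t,j}^\top),\qquad
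P_{t+1,i}^{-1}\theta_{t+1,i}=\sum_ja_{ij}(P_{t,j}^{-1}\theta_{t,j}+\varphi_{t,j}y_{t+1,j}).
$$

Since $J_{t+1,i}(v)=\sum_ja_{ij}[J_{t,j}(v)+(y_{t+1,j}-v^\top\varphi_{t,j})^2]$, induction gives $J_{t,i}(v)=v^\top P_{t,i}^{-1}v-2v^\top P_{t,i}^{-1}\theta_{t,i}+\text{const}$. ∎

## 3. Case I: Upper bounds on the orders are given

Suppose that $p_0\le p^*$ and $q_0\le q^*$, where $p^*$ and $q^*$ are known. The initial values in Algorithm 2.1 are arbitrary. Put

$$
r_t(p,q)=1+\sum_{j=1}^n\sum_{k=0}^t\|\varphi_{k,j}(p,q)\|^2,\qquad
\lambda^{p,q}_{\min}(t)=\lambda_{\min}\Big\{\sum_{j=1}^n\sum_{k=0}^{t-D}\varphi_{k,j}(p,q)\varphi_{k,j}^\top(p,q)\Big\},
$$

with $\lambda_{\min}^{0,0}=+\infty$. The assumptions are those of [5].

**Assumption 3.1.** Any two sensors are joined by a path in $\mathcal G$.

**Remark 3.1.** It follows that $a_{\min}:=\min_{i,j}a_{ij}^{(D)}>0$, as in [5, Remark 3.1]. The rows of $\mathcal A^{l+1}$ are averages of the rows of $\mathcal A^l$, so $a_{ij}^{(l)}\ge a_{\min}$ for all $l\ge D$. This is our only use of connectivity and of $a_{ii}>0$.

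**Assumption 3.2.** Each $\{w_{t,i},\mathscr F_t\}$ is a martingale difference sequence, and $\sup_t\mathbb E[|w_{t+1,i}|^\beta\mid\mathscr F_t]<\infty$ a.s. for some $\beta>2$.

**Assumption 3.3** (cooperative excitation I). The positive numbers $a_t$ tend to infinity, and almost surely

$$
\log r_t(p^*,q^*)=o(a_t),\qquad a_t=o\big(\lambda_{\min}^{p_0,q^*}(t)\big),\qquad a_t=o\big(\lambda_{\min}^{p^*,q_0}(t)\big).
$$

**Remark 3.2.** In [5], $r_t$ and $\lambda_{\min}^{p,q}(t)$ also contain the matrices $P_{0,j}^{-1}$. These change $\log r_t$ and $\lambda^{p,q}_{\min}(t)$ by bounded amounts, so the condition is the same.

The upper summation limit in $\lambda^{p,q}_{\min}(t)$ is misprinted there as $t-D_{\mathcal G+1}$. We take $t-D$, which is what the proof in [5] requires and what its second excitation condition uses. This also covers the reading $t-(D+1)$. The reading $t-D+1$ is equivalent to ours if $a_{t+1}=O(a_t)$, but in general it makes the theorem false. To see this, take two identical noiseless sensors with $a_{ij}=1/2$ and $y_{t+1}=u_t=t!$ for $t\ge1$. Let $(p^*,q^*)=(0,1)$ and $a_t=(t!)^2/t$. The criterion below then selects $(0,0)$ for all $t\ge3$.

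The LIC of sensor $i$ is

$$
L_{t,i}(p,q)=\sigma_{t,i}(\theta_{t,i}(p,q))+(p+q)a_t. \tag{3.1}
$$

**Algorithm 3.1** ([5]). At time $t$, sensor $i$ chooses a minimizer $(p_{t,i},q_{t,i})$ of $L_{t,i}$ over $0\le p\le p^*$, $0\le q\le q^*$. Its parameter estimate is $\theta_{t,i}(p_{t,i},q_{t,i})$.

For the analysis, we center the squared error at the true parameter:

$$
\Delta_{t,i}(x)=\sigma_{t,i}(\theta+x)-\sigma_{t,i}(\theta)
=\sum_{j=1}^n\sum_{k=0}^{t-1}a_{ij}^{(t-k)}\big[(x^\top\varphi_{k,j})^2-2w_{k+1,j}\,x^\top\varphi_{k,j}\big].
$$

Let $Q_{t,i}(x)=\sum_j\sum_{k<t}a_{ij}^{(t-k)}(x^\top\varphi_{k,j})^2$ be its quadratic part. By Remark 3.1,

$$
Q_{t,i}(x)\ge a_{\min}\lambda_{\min}^{p,q}(t)\|x\|^2,\qquad x\in\Theta(p,q). \tag{3.2}
$$

For $\gamma>0$ define

$$
V_t(p,q,\gamma)=\sum_{i=1}^n\ \max_{x\in\Theta(p,q)}\big\{-\Delta_{t,i}(x)-\gamma\|x\|^2\big\}. \tag{3.3}
$$

Each summand is nonnegative, as $x=0$ shows, and $V_0=0$. Directly from the definition, *$V_t$ is nondecreasing in $p$ and $q$ and nonincreasing in $\gamma$.*

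The first lemma shows that $V_t$ controls the criterion. For sufficient $(p,q)$, write

$$
\kappa(p,q)=\max_j\|\theta-\theta_{0,j}(p,q)\|^2_{P_{0,j}^{-1}(p,q)}.
$$

**Lemma 3.1.** *Let $V_t=V_t(p,q,\gamma)$.*

*(a) Every $x\in\Theta(p,q)$ satisfies $2\Delta_{t,i}(x)\ge Q_{t,i}(x)-\gamma\|x\|^2-4V_t$.*

*(b) Suppose that $(p,q)$ is sufficient and that $P_{0,j}^{-1}(p,q)\ge2\gamma I$ for all $j$. Then $x=\theta_{t,i}(p,q)-\theta$ satisfies*

$$
Q_{t,i}(x)-4V_t-2\kappa(p,q)\le\Delta_{t,i}(x)\le\kappa(p,q).
$$

*Proof.* (a) We have $2\Delta_{t,i}(x)-Q_{t,i}(x)=4\Delta_{t,i}(x/2)\ge-\gamma\|x\|^2-4V_t$.

(b) Lemma 2.3 gives $\Delta_{t,i}(x)+\pi_{t,i}(\theta+x)\le\pi_{t,i}(\theta)\le\kappa$, which implies the upper bound. For each $j$,

$$
\gamma\|x\|^2\le\tfrac12\|x\|^2_{P_{0,j}^{-1}}\le\|\theta+x-\theta_{0,j}\|^2_{P_{0,j}^{-1}}+\kappa .
$$

Averaging with the weights $a_{ij}^{(t)}$ yields $\gamma\|x\|^2\le\pi_{t,i}(\theta+x)+\kappa\le2\kappa-\Delta_{t,i}(x)$. Inserting this in (a) gives the lower bound. ∎

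The next lemma, which is also deterministic, bounds the increase of $V_t$ in one step.

**Lemma 3.2.** *Let $V_t=V_t(p,q,\gamma)$. There are $\mathscr F_t$-measurable $g_{t,j}\in\mathbb R$ and $\mu_{t,j}\in[0,1)$ such that*

$$
V_{t+1}\le V_t+\sum_j\big[\mu_{t,j}w_{t+1,j}^2+(1-\mu_{t,j})(2g_{t,j}w_{t+1,j}-g_{t,j}^2)\big], \tag{3.4}
$$

$$
B_t:=\sum_{k<t}\sum_j\mu_{k,j}\le n(p+q)\log\big(1+r_t(p,q)/\gamma\big). \tag{3.5}
$$

*Proof.* Complete the square on $\Theta(p,q)$:

$$
F_{t,j}(x):=\Delta_{t,j}(x)+\gamma\|x\|^2=\|x-x_{t,j}\|^2_{R_{t,j}}-V_{t,j}.
$$

Here $x_{t,j}$ and $R_{t,j}\ge\gamma I$ are $\mathscr F_t$-measurable, and $V_t=\sum_jV_{t,j}$. By the definition of $\Delta_{t,i}$,

$$
F_{t+1,i}(x)=\sum_ja_{ij}\big[F_{t,j}(x)+(w_{t+1,j}-x^\top\varphi_{t,j})^2-w_{t+1,j}^2\big]. \tag{3.6}
$$

Set $g_{t,j}=x_{t,j}^\top\varphi_{t,j}$, $h_{t,j}=\varphi_{t,j}^\top R_{t,j}^{-1}\varphi_{t,j}$ and $\mu_{t,j}=h_{t,j}/(1+h_{t,j})$. Omitting indices, we have $w-g=(x-x_{t,j})^\top\varphi+(w-x^\top\varphi)$. The Cauchy–Schwarz inequality gives

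$$
(w-g)^2\le(h+1)\big[\|x-x_{t,j}\|_R^2+(w-x^\top\varphi)^2\big].
$$

So for every $x$, the $j$th bracket in (3.6) is at least $-V_{t,j}+(1-\mu)(w-g)^2-w^2$. Hence

$$
V_{t+1,i}\le\sum_ja_{ij}\big[V_{t,j}+w_{t+1,j}^2-(1-\mu_{t,j})(w_{t+1,j}-g_{t,j})^2\big].
$$

Summing over $i$ and using $\sum_ia_{ij}=1$ proves (3.4).

The quadratic part of (3.6) is $R_{t+1,i}=\sum_ja_{ij}(R_{t,j}+\varphi_{t,j}\varphi_{t,j}^\top)$. By concavity, (2.1) and $\log(1+h)\ge h/(1+h)$,

$$
\sum_i\log\det R_{t+1,i}\ge\sum_j(\log\det R_{t,j}+\mu_{t,j}).
$$

Summing over time gives (3.5), since $R_{0,i}=\gamma I$ and $R_{t,i}\le(\gamma+r_t(p,q))I$. ∎

**Lemma 3.3.** *Under Assumption 3.2, $V_t(p,q,\gamma)=O(1+\log r_t(p,q))$ a.s.*

*Proof.* Sum (3.4) over time and consider each $j$ separately.

Apply Lemma 2.1 with $\xi_{k+1}=w_{k+1,j}$, $f_k=(1-\mu_{k,j})g_{k,j}$ and $\alpha=2$. Since $f_k^2\le(1-\mu_{k,j})g_{k,j}^2$, the sums $\sum_{k<t}(1-\mu_{k,j})(2g_{k,j}w_{k+1,j}-g_{k,j}^2)$ are bounded above.

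Apply it again with $\xi_{k+1}=w_{k+1,j}^2-\mathbb E[w_{k+1,j}^2\mid\mathscr F_k]$, $f_k=\mu_{k,j}$ and $\alpha=\min\{\beta/2,2\}$. Since $f_k^\alpha\le\mu_{k,j}$ and the conditional variances are bounded, $\sum_{k<t}\mu_{k,j}w_{k+1,j}^2=O(1+B_t)$. The claim now follows from (3.5). ∎

We can now compute the limit of the normalized criterion

$$
\ell_{t,i}(p,q):=\frac{L_{t,i}(p,q)-\sigma_{t,i}(\theta)}{a_t}=p+q+\frac{\Delta_{t,i}(\theta_{t,i}(p,q)-\theta)}{a_t},
$$

which has the same minimizers as $L_{t,i}$. The statement concerns a single sample path, and it will be used again in Section 4.

**Lemma 3.4.** *Let Assumption 3.1 hold, and let $(\bar p,\bar q)$ be sufficient. Fix $\gamma>0$ such that $P_{0,j}^{-1}(p,q)\ge2\gamma I$ for all $j$, $p\le\bar p$ and $q\le\bar q$. Suppose that*

$$
a_t\to\infty,\qquad V_t(\bar p,\bar q,\gamma)=o(a_t),\qquad a_t=o\big(\lambda_{\min}^{p_0,\bar q}(t)\big),\qquad a_t=o\big(\lambda_{\min}^{\bar p,q_0}(t)\big).
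$$

*Then $\theta_{t,i}(p_0,q_0)\to\theta$, and for all $p\le\bar p$ and $q\le\bar q$,*

$$
\ell_{t,i}(p,q)\longrightarrow
\begin{cases}p+q&\text{if }(p,q)\text{ is sufficient},\\ +\infty&\text{otherwise}.\end{cases} \tag{3.7}
$$

*Proof.* Write $V_t=V_t(\bar p,\bar q,\gamma)$ and $x=\theta_{t,i}(p,q)-\theta$.

If $(p,q)$ is sufficient, Lemma 3.1(b) and monotonicity show that $|\Delta_{t,i}(x)|$ and $Q_{t,i}(x)$ are at most $4V_t+3\kappa(p,q)=o(a_t)$. The first bound gives $\ell_{t,i}(p,q)\to p+q$. When $(p,q)=(p_0,q_0)$, the second bound and (3.2) on $\Theta(p_0,\bar q)$ give $x\to0$.

If $p<p_0$, then $x\in\Theta(p_0,\bar q)$, and one coordinate of $x$ equals $-b_{p_0}$. By Lemma 3.1(a) and (3.2), for large $t$,

$$
2\Delta_{t,i}(x)\ge\big(a_{\min}\lambda_{\min}^{p_0,\bar q}(t)-\gamma\big)b_{p_0}^2-4V_t .
$$

Hence $\Delta_{t,i}(x)/a_t\to+\infty$. If $q<q_0$, use $\Theta(\bar p,q_0)$ and $c_{q_0}$ in the same way. ∎

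**Theorem 3.5** ([5, Theorems 3.4 and 3.5]). *Under Assumptions 3.1–3.3, Algorithm 3.1 satisfies, for every sensor $i$,*

$$
(p_{t,i},q_{t,i})\to(p_0,q_0),\qquad\theta_{t,i}(p_{t,i},q_{t,i})\to\theta\qquad\text{a.s.}
$$

*Proof.* By Lemma 3.3 and Assumption 3.3, Lemma 3.4 applies almost surely with $(\bar p,\bar q)=(p^*,q^*)$. There are finitely many candidates, and $(p_0,q_0)$ is the unique minimizer of the limit (3.7). Thus $(p_{t,i},q_{t,i})=(p_0,q_0)$ for all large $t$. The parameter estimate is then $\theta_{t,i}(p_0,q_0)$, which tends to $\theta$. ∎

## 4. Case II: No upper bounds on the orders are given

Let $m_0=\max\{p_0,q_0\}$. We keep Assumption 3.1 and replace the other two assumptions by the following.

**Assumption 4.1.** Each $\{w_{t,i},\mathscr F_t\}$ is a martingale difference sequence with $\sup_t\mathbb E[w_{t+1,i}^2\mid\mathscr F_t]<\infty$ a.s.

**Assumption 4.2.** For some $\nu>0$, $\sum_j\sum_{k<t}(y_{k,j}^2+u_{k,j}^2)=O(t^\nu)$ a.s.

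**Assumption 4.3** (cooperative excitation II). For some $\delta>0$, the positive numbers $a_t$ satisfy

$$
(\log t)^{1+\delta}=o(a_t),\qquad a_t=o\big(\lambda_{\min}^{m_0,m_0}(t)\big)\quad\text{a.s.}
$$

**Remark 4.1.** These conditions are weaker than those of [5]. There the noise must also have a deterministic envelope $\eta(t)$. The penalty must dominate $h_t\log t+[\eta(t)\log\log t]^2$ for a sequence $h_t$ with $\log t=o(h_t)$. This implies the first part of Assumption 4.3 with $\delta=1$.

**Algorithm 4.1** ([5]). With $L_{t,i}$ as in (3.1), sensor $i$ chooses in turn

1. $\hat m_{t,i}$ minimizing $L_{t,i}(l,l)$ over $0\le l\le\log t$;
2. $\hat p_{t,i}$ minimizing $L_{t,i}(p,\hat m_{t,i})$ over $0\le p\le\hat m_{t,i}$;
3. $\hat q_{t,i}$ minimizing $L_{t,i}(\hat p_{t,i},q)$ over $0\le q\le\hat m_{t,i}$.

Its parameter estimate is $\theta_{t,i}(\hat p_{t,i},\hat q_{t,i})$.

Infinitely many copies of Algorithm 2.1 are now in use. We take their initial values so that, for some constant $K>1$,

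$$
P_{0,j}^{-1}(l,l)\ge2K^{-l}I,\qquad\kappa(l,l)\le Kl\qquad\text{for all }j\text{ and all }l>m_0. \tag{4.1}
$$

**Remark 4.2.** Condition (4.1) holds for the usual choice, in which $P_{0,j}$ is a fixed multiple of the identity and the initial estimates have bounded entries. No such condition is stated in [5], but uniformity in $l$ is used there. The proof of [5, Lemma 4.2] treats $\kappa(l,l)$ as $O(1)$ and absorbs $\log\det P_{0,j}^{-1}(l,l)$ into a bound that is uniform in $l$. Remark 4.3 shows that the theorem is false without some restriction of this kind.

Only one further estimate is needed. Put $U_t(l)=V_t(l,l,K^{-l})$, which is nondecreasing in $l$.

**Lemma 4.1.** *Under Assumptions 4.1 and 4.2, for every $\delta>0$,*

$$
\max_{1\le l\le\log t}\frac{U_t(l)}{l}=O\big((\log t)^{1+\delta}\big)\quad\text{a.s.}
$$

*Proof.* Let $\varepsilon=\delta/2$ and $s_t=\max_j\mathbb E[w_{t+1,j}^2\mid\mathscr F_t]$. Let $G_t(l)=l+B_t$, where $B_t$ is the sum (3.5) belonging to $U_t(l)$. Then $G_t(l)$ is nondecreasing in $t$, and $G_{t+1}(l)$ is $\mathscr F_t$-measurable. By (3.4),

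$$
\mathbb E[U_{t+1}(l)\mid\mathscr F_t]\le U_t(l)+s_t\big(G_{t+1}(l)-G_t(l)\big).
$$

Divide by $G_{t+1}(l)^{1+\varepsilon}$ and sum over $l\in\Lambda=\{1,2,4,8,\dots\}$. This gives $\mathbb E[Z_{t+1}\mid\mathscr F_t]\le Z_t+\zeta_t$, where

$$
Z_t=\sum_{l\in\Lambda}\frac{U_t(l)}{G_t(l)^{1+\varepsilon}},\qquad
\zeta_t=s_t\sum_{l\in\Lambda}\frac{G_{t+1}(l)-G_t(l)}{G_{t+1}(l)^{1+\varepsilon}} .
$$

Each $Z_t$ is finite, because $U_t(l)\le\sum_i\sigma_{t,i}(\theta)$ and $G_t(l)\ge l$. Moreover,

$$
\sum_t\zeta_t\le\sup_ts_t\sum_{l\in\Lambda}\int_l^\infty\frac{dz}{z^{1+\varepsilon}}=\frac{\sup_ts_t}{\varepsilon}\sum_{l\in\Lambda}l^{-\varepsilon}<\infty\quad\text{a.s.}
$$

By Lemma 2.2, $C=\sup_tZ_t$ is finite a.s.

Given $1\le l\le\log t$, choose $l'\in\Lambda$ with $l\le l'<2l$. Assumption 4.2 gives $r_t(l',l')=O(l't^\nu)$, so (3.5) yields $G_t(l')=O(l\log t)$, uniformly in $l$. Therefore

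$$
U_t(l)\le U_t(l')\le CG_t(l')^{1+\varepsilon}=O\big((l\log t)^{1+\varepsilon}\big)=O\big(l(\log t)^{1+2\varepsilon}\big).\qquad∎
$$

**Theorem 4.2** (cf. [5, Theorem 4.4]). *Under Assumptions 3.1 and 4.1–4.3, Algorithm 4.1 with initial values as in (4.1) satisfies, for every sensor $i$,*

$$
\hat m_{t,i}\to m_0,\qquad(\hat p_{t,i},\hat q_{t,i})\to(p_0,q_0),\qquad\theta_{t,i}(\hat p_{t,i},\hat q_{t,i})\to\theta\qquad\text{a.s.}
$$

*Proof.* We first check that Lemma 3.4 applies with $(\bar p,\bar q)=(m_0,m_0)$. For its constant $\gamma$ and a large fixed $l$, monotonicity and Lemma 4.1 give $V_t(m_0,m_0,\gamma)\le U_t(l)=o(a_t)$. The excitation conditions follow from Assumption 4.3, since passing to a principal submatrix cannot decrease the least eigenvalue.

By (3.7), $\ell_{t,i}(m_0,m_0)\to2m_0$, and $\ell_{t,i}(l,l)\to+\infty$ for each $l<m_0$. For $m_0<l\le\log t$, Lemma 3.1(b), (4.1) and Lemma 4.1 give

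$$
\ell_{t,i}(l,l)\ge2l-\frac{4U_t(l)+2Kl}{a_t}=(2-o(1))\,l,
$$

uniformly in $l$. For large $t$ the right side is at least $2m_0+1$. Hence $\hat m_{t,i}=m_0$ eventually.

From then on, steps 2 and 3 compare only orders covered by (3.7). The limit of $\ell_{t,i}(p,m_0)$ is least only at $p=p_0$, and the limit of $\ell_{t,i}(p_0,q)$ is least only at $q=q_0$. So $(\hat p_{t,i},\hat q_{t,i})=(p_0,q_0)$ eventually. Lemma 3.4 gives the convergence of the parameter estimate. ∎

**Remark 4.3.** The following example, which is not used in any proof, shows that the initial values in Case II cannot be arbitrary. It uses explosive regressors whose combination anticipates the noise, a mechanism known from singular autoregressions [11].

Take $n=1$, $y_{k+1}=u_k+w_{k+1}$ and $a_t=\sqrt t$. Let $w_1,w_2,\dots$ be independent fair signs, and set $w_k=0$ for $k\le0$. Since $w_1\ne0$, any input has a unique expansion $u_k=\sum_{j\ge0}H_jw_{k-j}$, in which $H_0,\dots,H_{S-1}$ are determined at time $S$. Start with $u_1=0$ and $u_2=w_1$, so that $H_0=0$ and $H_1=1$.

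Suppose the input is defined up to time $S$. Put $l=S+2$ and $T=\lceil e^l\rceil$. Set $z_k=0$ for $k\le S$, $z_{S+1}=2$, and

$$
z_{k+1}=\rho_kz_k,\qquad\rho_k=5+\sum_{j=S+1}^k\frac{w_{j+1}}{z_j}\qquad(S<k<T).
$$

By induction, $\rho_k\in[4,6]$. Extend the input to time $T$ by the adapted rule

$$
u_k=\sum_{j<S}H_jw_{k-j}+\tau z_k. \tag{4.2}
$$

Only finitely many noise patterns occur up to time $T$. We can therefore choose a deterministic $\tau>0$ so small that $|H_j|\le4^{-j}$ for $S\le j<T$. Now repeat the construction with $T$ in place of $S$.

The resulting input satisfies $|u_k-w_{k-1}|\le1/12$. Thus the signals are bounded, and $\varphi_k(1,1)$ is within $\sqrt2/12$ of $[w_k+w_{k-2},w_{k-1}]^\top$. By the law of large numbers, $\lambda_{\min}^{1,1}(t)$ grows linearly. All the stated assumptions of [5, Theorem 4.4] hold.

On a given block, put $f_k=\rho_{T-1}z_{k-1}-z_k$. Identity (4.2) holds for all $k\le T$, and $w_k=y_k-u_{k-1}$. Hence there is a random $x\in\Theta(l,l)$, taking finitely many values, with $f_k=x^\top\varphi_k$ for all $k<T$. We have $f_k=0$ for $k\le S$ and $f_{S+1}=-2$. For $S+2\le k<T$,

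$$
f_k=\sum_{j=k}^{T-1}w_{j+1}\frac{z_{k-1}}{z_j},\qquad\text{so}\qquad\tfrac19\le f_kw_{k+1}\le\tfrac13 .
$$

It follows that $\Delta_{T,1}(x)\le8-(T-l)/9$.

Choose $\theta_{0,1}(l,l)=0$, and take $P_{0,1}^{-1}(l,l)$ deterministic and so small that $\pi_{T,1}(\theta+x)\le1$ for every value of $x$. By Lemma 2.3,

$$
\ell_{T,1}(l,l)\le2l+\frac{9-(T-l)/9}{\sqrt T}\longrightarrow-\infty
$$

along the ends of the blocks. On the other hand, $\ell_{t,1}(1,1)\to2$ by Lemmas 3.3 and 3.4. Thus $\hat m_{t,1}\ne m_0=1$ infinitely often, almost surely.

## 5. Conclusion

The consistency of the Gan–Liu algorithms follows from the minimizing property of diffusion LS and one recursion for the quantity (3.3). With known order bounds, the martingale strong law bounds this quantity, and the normalized criterion has an explicit limit. Without such bounds, monotonicity in the order and one supermartingale argument suffice, under weaker conditions on the noise and the penalty than in [5]. The argument uses the fact that the regressors do not depend on the fitted model. It therefore does not directly cover extended least squares for ARMAX systems, where they do.
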